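\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Scale Rank and the Joint FCLT for Sample Quantile\\ and Measures of Dispersion for Long-Memory ARCH Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

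\begin{document}
\maketitle

\begin{abstract}
\noindent We develop a limit theory for nonlinear functionals of long-memory ARCH processes. It covers integrated ARCH($\infty$) (FIGARCH) processes with zero intercept and finite fourth moment, as well as LARCH processes, with regular hyperbolic weights and memory parameter $d\in(0,1/2)$. The role of the Hermite rank is played by the \emph{scale rank} $\ell$, the first order at which the mean of the functional responds to a dilation of the volatility. Under smoothness and moment conditions, partial sums converge to a Hermite process of order $\ell$ if $\ell(1-2d)<1$, and to a Brownian motion if $\ell(1-2d)>1$.

For integrated ARCH processes with smooth symmetric innovations that are log-concave on the logarithmic scale, we deduce the joint functional limit of an upper sample quantile and the $r$-th absolute centred sample moment. Given $2r$ moments, the two errors are asymptotically proportional and a single fractional Brownian motion drives both. Given also more than eight moments, the scale-free ratio of the two estimators is $\sqrt n$-Gaussian for $d<1/4$. For $d>1/4$ it has a Rosenblatt-type limit, except at explicit levels where the rank is higher. We also obtain the long memory of all square integrable powers of the absolute returns, and a value of the pro-cyclicality of historical Value-at-Risk that depends only on $d$.
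\end{abstract}

\section{Introduction and framework}

In risk measurement, a quantile estimator (Value-at-Risk) and a dispersion estimator (volatility) are computed on the same window of data. Their joint law determines how strongly the estimated risk follows the state of the market \cite{BDK}. Br\"autigam and Kratz \cite{BK} proved a joint functional central limit theorem (FCLT) for these estimators for near-epoch dependent processes, including augmented GARCH($p$,$q$) processes. Theirs is a short-memory theorem: the approximation errors must be $O(k^{-s})$ with $s>6$. However, the autocorrelations of powers of absolute returns are observed to decay very slowly \cite{DGE}. Long-memory ARCH \cite{DG}, FIGARCH \cite{BBM} and LARCH \cite{GRS} processes were designed to reproduce this. In the models studied below, the approximation error of the volatility has order $k^{d-1/2}$, and the joint asymptotics take a different form.

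For functionals of Gaussian processes with long memory, the limit is determined by the Hermite rank \cite{DM,Taqqu,BM}. There is a parallel theory for linear processes \cite{Surgailis,HH97}. Both extend to empirical processes and quantiles \cite{DT,HH96,Wu}. Long-memory ARCH processes are outside these theories, because the volatility is fed back into its own noise.

For them, the known results are of first order. Giraitis, Surgailis and \v Skarnulis \cite{GSS} constructed integrated ARCH($\infty$) processes with finite fourth moment. They found the covariances and the fractional Brownian limit of the squares, which form a linear process in martingale differences. For LARCH processes, integer powers are treated in \cite{GRS}. The work closest to ours is that of Berkes and Horv\'ath \cite{BH}, who obtained a fractional Brownian limit for smooth functions of a LARCH process. That limit carries a constant which may vanish. We know of no general theory for this case, and of no limit theorem for quantiles of the integrated model.

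The vanishing case cannot be avoided when a quantile and a dispersion measure are studied together, since their first-order terms turn out to be proportional. We therefore prove central and non-central limit theorems for functionals of every rank (Theorem~\ref{thm:rank}), and derive the bivariate FCLT from them (Theorem~\ref{thm:joint}).

Let us describe the processes. Let $(\epsilon_k)_{k\in\mathbb Z}$ be iid, let $\cF_k=\sigma(\epsilon_j,j\le k)$, and let $\zeta_k=\zeta(\epsilon_k)$ be centred and non-degenerate. We consider the volatility equation
\begin{equation}\label{eq:V}
V_k=1+\sum_{j\ge1}g_jz_{k-j},\qquad z_k=\zeta_kV_k,
\end{equation}
under the conditions
\begin{align*}
&(G)&&g_j>0,\quad g_j\sim c_gj^{d-1},\quad g_{j+1}-g_j=O(j^{d-2}),\quad\text{with } c_g>0,\ 0<d<1/2,\\
&(S)&&\E[\zeta_0^2]\textstyle\sum_{j\ge1}g_j^2<1.
\end{align*}
Its stationary causal $L_2$ solution is the orthogonal series
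\begin{equation}\label{eq:chain}
V_k=1+\sum_{i\ge1}\ \sum_{0<j_1<\dots<j_i}g_{j_1}g_{j_2-j_1}\cdots g_{j_i-j_{i-1}}\,\zeta_{k-j_1}\cdots\zeta_{k-j_i}.
\end{equation}
The $z_k$ are stationary ergodic martingale differences. The LARCH process is the case $\zeta_k=\epsilon_k$, $X_k=V_k\epsilon_k$.

\begin{definition}[Integrated ARCH($\infty$)]
Let $\E[\epsilon_0]=0$, $\E[\epsilon_0^2]=1$, $b_j\ge0$ and $\sum_{j\ge1} b_j=1$. An IARCH process is a non-zero stationary causal solution, with finite fourth moment, of
\[
X_k=\sigma_k\epsilon_k,\qquad \sigma_k^2=\sum_{j\ge1}b_jX_{k-j}^2 .
\]
\end{definition}

Put $\zeta_k=\epsilon_k^2-1$ and define $(g_j)$ by $1+\sum_{j\ge1} g_jw^j=(1-\sum_{j\ge1} b_jw^j)^{-1}$. By \cite{GSS}, an IARCH process exists if and only if $(S)$ holds, and it is unique up to scale. We normalise $\E[X_0^2]=1$; then $\sigma_k^2=V_k$. For IARCH processes we use two further conditions:
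\begin{align*}
&(M_k)&&\E|X_0|^{2k}<\infty,\\
&(I)&&\epsilon_0\text{ is symmetric, and }\log|\epsilon_0|\text{ has a positive log-concave density}\\
&&&\text{whose derivatives of all orders are bounded.}
\end{align*}
Gaussian, Student and generalised error innovations satisfy $(I)$. Under $(I)$, the distribution function $F$ of $X_0$ is smooth away from $0$, with positive derivative $f$. So no separate condition on the marginal law is needed.

For a sample $X_1,\dots,X_n$, a level $p\in(1/2,1)$ and an integer $r\ge1$, the estimators are
\[
q_n=X_{(\lceil np\rceil)},\qquad \hat m_n=\frac1n\sum_{k=1}^n|X_k-\bar X_n|^r .
\]
They estimate $q=F^{-1}(p)>0$ and $\mu_r=\E|X_0|^r$. We write $\|\cdot\|_\nu$ for the $L_\nu$-norm, $[x]$ for the integer part, and $\lesssim$ for an inequality up to a constant factor. The basic rate is
\[
\theta_n=(n\vee1)^{d-1/2},\qquad\text{so that}\quad \sum_{j>n}g_j^2\asymp\theta_n^2 .
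\]

Section~\ref{sec:main} contains the two theorems and Section~\ref{sec:appl} their applications. Section~\ref{sec:aux} states the auxiliary results, among them an expansion of long-horizon forecasts on which everything rests. All proofs are in Section~\ref{sec:proofs}.

\section{The Bivariate FCLT}\label{sec:main}

Let $B$ be a two-sided standard Brownian motion and $\tau^2=\E[z_0^2]$. Put $H_0(t)=t$. For $i\ge1$ with $i(1-2d)<1$, define the Hermite process
\[
H_i(t)=(c_g\tau)^i\int_{x_1<\dots<x_i}\Big(\int_0^t\prod_{b=1}^i(u-x_b)_+^{d-1}\,du\Big)\,dB(x_1)\cdots dB(x_i).
\]
Thus $H_1$ is a fractional Brownian motion of index $d+1/2$, and $H_2$ is a Rosenblatt process. We measure the errors by
\[
S_n=\frac1r\log\frac{\hat m_n}{\mu_r},\qquad T_n=\log\frac{q_n}{q}-S_n ,
\]
which are defined with probability tending to one. Here $T_n$ is the logarithmic error of the scale-free ratio $q_n/\hat m_n^{1/r}$. Finally, let $Q(w)=F(qw^{-1/r})$ for $w>0$.

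\begin{theorem}[bivariate FCLT]\label{thm:joint}
Let $X$ be an IARCH process satisfying $(G)$, $(I)$ and $(M_r)$. The following limits hold in $D_2[a,1]$, for every $a\in(0,1)$.
\begin{itemize}
\item[(i)] $\displaystyle \theta_n^{-1}\,t\,\big(\log(q_{[nt]}/q),\ S_{[nt]}\big)\to\tfrac12\big(H_1(t),H_1(t)\big)$.
\end{itemize}
Now let $\ell\ge2$ be an integer such that $Q^{(i)}(1)=0$ for $2\le i<\ell$; the choice $\ell=2$ is always possible. Assume also $(M_k)$ for some real $k>2\ell$.
\begin{itemize}
\item[(ii)] If $\ell(1-2d)>1$, then
\[
\big(\theta_n^{-1}\,t\,S_{[nt]},\ \sqrt n\,t\,T_{[nt]}\big)\to\big(\tfrac12H_1(t),\ B'(t)\big),
\]
where $(B,B')$ is a bivariate Brownian motion. With $\chi(x)=\ind_{(x\le q)}-p+\frac{qf(q)}r\big(\frac{|x|^r}{\mu_r}-1\big)$,
\[
\Var B'(1)=\frac{\sum_{j\in\mathbb Z}\Cov(\chi(X_0),\chi(X_j))}{q^2f^2(q)}\ \ge\ \frac{1-p}{2q^2f^2(q)},
\]
and the series converges absolutely.
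\item[(iii)] If $\ell(1-2d)<1$, then, with $\kappa_\ell=(r/2)^\ell\, Q^{(\ell)}(1)/(qf(q))$,
\[
\big(\theta_n^{-1}\,t\,S_{[nt]},\ \theta_n^{-\ell}\,t\,T_{[nt]}\big)\to\Big(\tfrac12H_1(t),\ -\kappa_\ell\sum_{i=0}^\ell\frac1{i!}\Big(-\frac{H_1(t)}t\Big)^iH_{\ell-i}(t)\Big).
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:joint}
\begin{enumerate}
\item For the mean absolute deviation and the variance ($r=1,2$), condition $(M_r)$ is automatic. Under $(G)$ and $(I)$, part (i) then holds on the whole existence region $(S)$.
\item We have $\kappa_2=\frac14\big(r+1+qf'(q)/f(q)\big)$. When $\kappa_2\ne0$, the transition is at $d=1/4$, and the second limit in (iii) is $-\kappa_2\big(H_2(t)-H_1^2(t)/(2t)\big)$. Combinations of this kind also arise when Gaussian long-memory data are centred at the sample mean; see \cite{BT}.
\item Higher ranks do occur. The function $x^{r+1}f(x)$ tends to $0$ at $0$ and has lower limit $0$ at infinity, so it has a local maximum. At the corresponding level $\kappa_2=0$, and (ii) applies for all $d<1/3$ if more than twelve moments exist.
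\item The sum in (iii) is non-degenerate. Indeed, the kernel of $H_1(t)$ is bounded, so in the $\ell$-th Wiener chaos the kernel of $H_\ell(t)$ dominates the other terms near the diagonal.
\item We do not treat infinite fourth moments, and hence not FIGARCH processes with a positive intercept. Nor do we identify the limit when $\ell(1-2d)=1$. The moment condition in (ii) and (iii) is not claimed to be minimal.
\end{enumerate}
\end{remark}

Theorem~\ref{thm:joint} follows from a general result on \eqref{eq:V}. Let $\xi_k=\Xi(V_k,\epsilon_k)$ be square integrable, and put $\varphi(v)=\E[\Xi(v,\epsilon_0)]$. The function $\Xi$ may be discontinuous, as smoothness is required only of $\varphi$.

\begin{itemize}
\item[$(C_\ell)$] For some real $\gamma>\ell$, we have $\E|V_0|^{2\gamma}<\infty$, $\varphi\in C^\ell(J)$, and
\[
|\varphi^{(i)}(v)|\lesssim 1+|v|^{\gamma-i}+|v|^{-K},\qquad v\in J,\quad 0\le i\le\ell .
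\]
Here either $J=\R$ and $K=0$, or $J=(0,\infty)$, $K\ge0$, and $V_0$ is positive with finite negative moments of all orders.
\end{itemize}

\begin{definition}[Scale rank]
Under $(C_\ell)$, put for $0\le i\le\ell$
\[
c_i=\E[V_0^i\varphi^{(i)}(V_0)]=\frac{d^i}{d\lambda^i}\,\E[\Xi(\lambda V_0,\epsilon_0)]\Big|_{\lambda=1}.
\]
The functional $\xi$ has \emph{scale rank at least $\ell$} if $c_0=\dots=c_{\ell-1}=0$, and \emph{scale rank $\ell$} if moreover $c_\ell\ne0$.
\end{definition}

We also need the multilinear forms $U_k^{(0)}=1$ and
\[
U_k^{(i)}=\sum_{0<j_1<\dots<j_i}\ \prod_{b=1}^ig_{j_b}z_{k-j_b},\qquad\text{so that}\quad U_k^{(1)}=V_k-1 .
\]

\begin{theorem}[functionals of any rank]\label{thm:rank}
Assume $(G)$, $(S)$ and $(C_\ell)$ for an integer $\ell\ge1$. Let $\xi$ have scale rank at least $\ell$.
\begin{itemize}
\item[(a)] If $\ell(1-2d)<1$, then
\[
\Big\|\max_{m\le n}\Big|\sum_{k=1}^m\big(\xi_k-c_\ell U_k^{(\ell)}\big)\Big|\Big\|_2=o(n\theta_n^\ell),
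\qquad \frac1{n\theta_n^\ell}\sum_{k=1}^{[nt]}\xi_k\to c_\ell H_\ell(t)\ \text{ in }D[0,1].
\]
\item[(b)] If $\ell(1-2d)>1$, then $n^{-1/2}\sum_{k=1}^{[nt]}\xi_k$ converges in $D[0,1]$ to a Brownian motion. Its variance is the absolutely convergent sum $\sum_{j\in\mathbb Z}\Cov(\xi_0,\xi_j)\ge0$.
\item[(c)] If $\ell(1-2d)=1$, then $\|\max_{m\le n}|\sum_{k=1}^m\xi_k|\|_2=O(\sqrt n\log n)$.
\end{itemize}
The limits hold jointly for finitely many functionals. All the Hermite processes are built from the same $B$, which forms a multivariate Brownian motion together with the limits in (b).
\end{theorem}

\noindent{\it Idea of the proof.}
\begin{itemize}
\item The shocks older than $n$ act on $V_0$ almost as a multiplication by $1+y_n$, where $y_n$ has order $\theta_n$. The forecast of $\xi_0$ from these shocks is therefore a perturbation of the response to a dilation. To first order, this is the mechanism in \cite{BH}. It also underlies the fluctuation theory of directed polymers in the $L_2$ phase; see \cite{CNN}.
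\item In high rank, the error of this approximation is larger than the term we are looking for. We show that each error term inherits the cancellations $c_1=\dots=c_{\ell-1}=0$ at its own time scale. An induction over all scales then gains one factor $\theta_n$ per step.
\item The forecasts form a reversed martingale, which forces their leading term to be that of $c_\ell U^{(\ell)}$. A maximal inequality transfers this to partial sums.
\item For Theorem~\ref{thm:joint}, we evaluate the empirical distribution function at $q$ rescaled by the sample dispersion. This removes the terms of rank one.
\end{itemize}

\section{Application to FIGARCH and LARCH processes}\label{sec:appl}

\subsection{FIGARCH processes}

In a FIGARCH model with zero intercept, $1+\sum g_jw^j=(1-w)^{-d}\psi(w)$, where $\psi$ is rational with no zeros or poles in the closed unit disc. Hence $(G)$ holds when $0<d<1/2$ and $b_1>0$. The next example shows that the moment conditions can be met for every $d$.

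\begin{example}
Let $g_j=\vartheta\,\Gamma(j+d)/(\Gamma(d)\,j!)$ for $j\ge1$, where $0<\vartheta\le1$. The case $\vartheta=1$ is FIGARCH($0,d,0$). The sequence $1,g_1,g_2,\dots$ is log-convex, so $b_j\ge0$ by Kaluza's theorem \cite{Kaluza}. Also $\sum b_j=1$, because $\sum g_j=\infty$. With Gaussian innovations, any given moment is finite for small $\vartheta$, by Lemma~\ref{lem:mom}(i).
\end{example}

The observation in \cite{DGE} that led to these models concerned all powers of the absolute returns. The square is treated in \cite{GSS}. We obtain the general case.

\begin{corollary}\label{cor:powers}
Let $X$ be an IARCH process satisfying $(G)$ and $(I)$. For every real $\delta>0$ for which $(M_\delta)$ holds,
\[
\Cov(|X_0|^\delta,|X_n|^\delta)\sim\Big(\frac\delta2\,\E|X_0|^\delta\Big)^2c_g^2\tau^2\,\frac{\Gamma(d)\Gamma(1-2d)}{\Gamma(1-d)}\ n^{2d-1}.
\]
\end{corollary}

In \cite{BDK}, pro-cyclicality is measured by the correlation between the current dispersion estimate and the logarithm of the ratio of the next quantile estimate to the current one. Let $q_n'$ be the sample quantile of $X_{n+1},\dots,X_{2n}$.

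\begin{corollary}\label{cor:procyc}
Under the conditions of Theorem~\ref{thm:joint}(i), the vector $\theta_n^{-1}\big(\log(q_n'/q_n),\ \hat m_n-\mu_r\big)$ converges in distribution to a Gaussian vector with correlation
\[
-\sqrt{1-2^{2d-1}} .
\]
This value does not depend on the level $p$, the order $r$ or the law of the innovations.
\end{corollary}

\subsection{LARCH processes}

\begin{corollary}\label{cor:larch}
Let $X$ be a LARCH process satisfying $(G)$, $(S)$ and $\E|X_0|^{2\gamma}<\infty$ for some $\gamma>\ell$. Let $h\in C^\ell(\R)$, with $|h^{(i)}(x)|\lesssim1+|x|^{\gamma-i}$ for $0\le i\le\ell$. If $\E[X_0^ih^{(i)}(X_0)]=0$ for $0\le i<\ell$, then Theorem~\ref{thm:rank} applies to $\xi_k=h(X_k)$, with $c_\ell=\E[X_0^\ell h^{(\ell)}(X_0)]$.
\end{corollary}

For $\ell=1$ this is a result of the type proved in \cite{BH}. The cases $\ell\ge2$ describe what happens when that limit vanishes.

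\section{Auxiliary Results}\label{sec:aux}

Throughout, $(G)$ and $(S)$ hold. We index the past of $V_0$ by lags. Put $\eta_j=\zeta_{-j}$, and split the past into the independent parts
\[
\cG_n=\sigma(\epsilon_{-1},\dots,\epsilon_{-n}),\qquad \cH_n=\sigma(\epsilon_{-j},\ j>n).
\]

\subsection{Representation of long-horizon forecasts}

\begin{proposition}\label{prop:forecast}
Assume $(C_\ell)$, $c_0=\dots=c_{\ell-1}=0$ and $\ell(1/2-d)<1$. Then
\[
\big\|\E\big[\varphi(V_0)-c_\ell U_0^{(\ell)}\,\big|\,\cH_n\big]\big\|_2=o(\theta_n^\ell).
\]
\end{proposition}

\subsection{Moment bounds}

For $0\le s<t$, the effect of lag $t$ on lag $s$ is given by the sum over chains
\[
Z_{s,t}=g_{t-s}+\sum_{i\ge1}\ \sum_{s<j_1<\dots<j_i<t}g_{j_1-s}\,\eta_{j_1}\,g_{j_2-j_1}\cdots\eta_{j_i}\,g_{t-j_i}.
\]
Write $Z_t=Z_{0,t}$. A superscript $(n)$ denotes conditional expectation given $\cG_n$, which keeps the chains with $j_i\le n$. By \eqref{eq:chain},
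\[
W_n:=\E[V_0|\cG_n]=1+\sum_{j=1}^nZ_j\eta_j,\qquad W_\infty=V_0 .
\]

\begin{lemma}\label{lem:Z}
If $V_0\in L_\nu$ for some $\nu\ge2$, then $\|Z_{s,t}\|_\nu\lesssim g_{t-s}$.
\end{lemma}

This lemma allows us to assume only that a moment is finite, with no further smallness condition on the weights. Since $\E[Z_t]=g_t$, it also gives $\|V_0-W_n\|_2\asymp\theta_n$, the approximation rate mentioned in the introduction.

Fix $\nu$. Call a sequence $\alpha=(\alpha_s)$ \emph{admissible} if each $\alpha_s$ is $\eta_s$ times an $\cH_s$-measurable variable, and $\|\alpha\|:=(\sum_s\|\alpha_s\|_\nu^2)^{1/2}$ is finite.

\begin{lemma}\label{lem:multi}
Let $\nu\ge2i$, let $\alpha^1,\dots,\alpha^i$ be admissible, and let $a$ be a bounded deterministic array. Then
\[
\Big\|\sum_{s_1,\dots,s_i}a(s_1,\dots,s_i)\,\alpha^1_{s_1}\cdots\alpha^i_{s_i}\Big\|_{\nu/i}\lesssim\sup|a|\ \prod_{b=1}^i\|\alpha^b\| .
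\]
If $a$ vanishes whenever two indices coincide, the right-hand side may be replaced by $\big(\sum a^2(s_1,\dots,s_i)\prod_b\|\alpha^b_{s_b}\|_\nu^2\big)^{1/2}$.
\end{lemma}

\begin{lemma}\label{lem:mom}
\begin{itemize}
\item[(i)] If $\nu\ge2$ and $(\nu-1)\|\zeta_0\|_\nu^2\sum_{j\ge1}g_j^2<1$, then $V_0\in L_\nu$.
\item[(ii)] For an IARCH process satisfying $(G)$ and $(I)$, we have $V_0\in L_\nu$ for some $\nu>2$, and $\E[V_0^{-K}]<\infty$ for all $K>0$.
\end{itemize}
\end{lemma}

\section{Proofs}\label{sec:proofs}

We first deduce Theorem~\ref{thm:joint} from Theorem~\ref{thm:rank}, and then Theorem~\ref{thm:rank} from Proposition~\ref{prop:forecast}. The corollaries and the auxiliary results follow.

\subsection{Proof of Theorem~\ref{thm:joint}}

The sample size $m$ ranges over $an/2\le m\le n$, and the symbols $o_P$ and $O_P$ are uniform in $m$. A bar denotes an average over $k=1,\dots,m$, and $F_m$ is the empirical distribution function.

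By $(M_r)$ and Lemma~\ref{lem:mom}(ii), $V_0$ has all negative moments and lies in $L_{2\gamma}$ for some $\gamma>1$ with $\gamma\ge r/2$. In parts (ii) and (iii) we may take $\gamma>\ell$. Every function $\varphi$ below is a linear combination of $v^{r/2}$ and of bounded smooth functions of $\log v$ with bounded derivatives. So $(C_1)$ holds with $J=(0,\infty)$, and $(C_\ell)$ holds in parts (ii) and (iii).

\medskip\noindent{\sf Step 1: The dispersion estimator.}
Put $u_m=\overline{|X|^r}/\mu_r-1$. The convex functions $c\mapsto\overline{|X-c|^r}$ converge a.s.\ to $c\mapsto\E|X_0-c|^r$. The limit has derivative $0$ at $c=0$, as $X_0$ is symmetric and has no atom. By convexity, $\hat m_m-\overline{|X|^r}=o(|\bar X|)$ a.s. The $X_k$ are martingale differences, so $\bar X=O_P(n^{-1/2})$. The functional $|X_k|^r/\mu_r-1$ has $c_1=r/2$. With Theorem~\ref{thm:rank}(a), we obtain
\begin{equation}\label{eq:S}
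S_m=\tfrac1r\log(1+u_m)+o_P(n^{-1/2}),\qquad u_m=\tfrac r2\,\overline{U^{(1)}}+o_P(\theta_n)=O_P(\theta_n).
\end{equation}

\noindent{\sf Step 2: Local oscillation of $F_m$.}
Let $F_\epsilon$ be the distribution function of $\epsilon_0$, and let $\tilde F_m(x)=m^{-1}\sum_{k\le m}F_\epsilon(x/\sigma_k)$. By $(I)$, the derivatives of $x\mapsto F_\epsilon(x/\sigma)$ are bounded on $[q/2,2q]$, uniformly in $\sigma>0$. Fix $0<b<1/2-d$ and let $I_n=[q-n^{-b},q+n^{-b}]$.

For $x\in I_n$, the sequence $m\big((F_m-\tilde F_m)(x)-(F_m-\tilde F_m)(q)\big)$ is a martingale. Its increments are bounded by $1$ and have conditional variances $O(n^{-b})$. By Freedman's inequality \cite{Freedman}, its absolute value exceeds $\delta\sqrt n$ for some $m\le n$ with probability at most $2\exp(-c_\delta n^b)$. A union bound over a grid of mesh $1/n$, and the monotonicity of $F_m$, give
\begin{equation}\label{eq:osc}
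\sup_{x\in I_n}\big|(F_m-\tilde F_m)(x)-(F_m-\tilde F_m)(q)\big|=o_P(n^{-1/2}).
\end{equation}
By the ergodic theorem, $\tilde F_m'(q)\to f(q)$ a.s. Hence, uniformly in $x,x'\in I_n$,
\begin{equation}\label{eq:lin}
F_m(x)-F_m(x')=(f(q)+o_P(1))(x-x')+o_P(n^{-1/2}).
\end{equation}

\noindent{\sf Step 3: Expansion at the rescaled quantile.}
For $|u|\le1/2$, put $x(u)=q(1+u)^{1/r}$ and
\[
\chi^u(x)=\ind_{(x\le x(u))}-p-Q'(1)\Big(\frac{|x|^r}{\mu_r(1+u)}-1\Big),\qquad \varphi^u(v)=\E[\chi^u(\sqrt v\,\epsilon_0)].
\]
Since $Q'(1)=-qf(q)/r$, we have $\chi^0=\chi$. At $u=u_m$, the sample mean of $\chi^u$ equals
\[
\Delta_m:=F_m(x(u_m))-p .
\]
A direct computation gives
\[
\E[\varphi^u(\lambda V_0)]=\tilde Q\Big(\frac{\lambda^{r/2}}{1+u}\Big),\qquad \tilde Q(w)=Q(w)-p-Q'(1)(w-1).
\]
The function $\tilde Q$ vanishes to order at least $\ell$ at $w=1$. Therefore $\psi_i=\partial_u^i\varphi^u|_{u=0}$, for $0\le i\le\ell$, has coefficients
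\begin{equation}\label{eq:psi}
c_0=\dots=c_{\ell-i-1}=0,\qquad c_{\ell-i}=(-1)^i(r/2)^{\ell-i}\,\tilde Q^{(\ell)}(1).
\end{equation}
This also holds with $\ell=1$, where $\tilde Q'(1)=0$. We use that choice for part (i).

The sample mean of $\chi^u(X_k)-\varphi^u(V_k)$ changes by $o_P(n^{-1/2})$ between $u=0$ and $u=u_m$. For the indicator, this is \eqref{eq:osc}. For the power, the change is $O(|u_m|)$ times an average of square integrable martingale differences. Taylor's formula in $u$ for $\varphi^u$ now yields
\begin{equation}\label{eq:Delta}
\Delta_m=\overline{\chi(X)}+\sum_{i=1}^\ell\frac{u_m^i}{i!}\,\overline{\psi_i(V)}+O_P(\theta_n^{\ell+1})+o_P(n^{-1/2}).
\end{equation}

\noindent{\sf Step 4: Conclusion.}
Take $\ell=1$ in \eqref{eq:Delta}. Theorem~\ref{thm:rank}(a) and the ergodic theorem give $\Delta_m=o_P(\theta_n)$. Since $x(u_m)-q=O_P(\theta_n)$, relation \eqref{eq:lin} shows that $F_m-p$ changes sign on $I_n$ with probability tending to one. Thus $q_m\in I_n$. There are a.s.\ no ties, so $F_m(q_m)=p+O(1/m)$. Using \eqref{eq:lin} again, and \eqref{eq:S},
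\begin{equation}\label{eq:T}
T_m=-\frac{1+o_P(1)}{qf(q)}\,\Delta_m+o_P(n^{-1/2}).
\end{equation}
In particular $T_m=o_P(\theta_n)$. Together with \eqref{eq:S}, this proves (i).

Let $\ell(1-2d)<1$, so that $n^{-1/2}=o(\theta_n^\ell)$. In \eqref{eq:Delta}, apply the ergodic theorem to $\psi_\ell$ and Theorem~\ref{thm:rank}(a) to the other averages. By \eqref{eq:S} and \eqref{eq:psi},
\[
\Delta_m=\Big(\frac r2\Big)^\ell Q^{(\ell)}(1)\sum_{i=0}^\ell\frac{\big(-\overline{U^{(1)}}\big)^i}{i!}\ \overline{U^{(\ell-i)}}+o_P(\theta_n^\ell).
\]
Part (iii) follows from \eqref{eq:T} and the joint convergence \eqref{eq:herm} below.

Let $\ell(1-2d)>1$, so that $\theta_n^\ell=o(n^{-1/2})$. By Theorem~\ref{thm:rank}, the $i$-th term of the sum in \eqref{eq:Delta} is
\[
O_P\big(\theta_n^i\,(\theta_n^{\ell-i}+n^{-1/2}\log n)\big)=o_P(n^{-1/2}).
\]
Hence $T_m=-\overline{\chi(X)}/(qf(q))+o_P(n^{-1/2})$, and Theorem~\ref{thm:rank}(b) gives the convergence in (ii).

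By the proof of that theorem, the long-run variance of $\chi(X_k)$ is $\E[D_0^2]$, where
\[
D_0=\sum_{j\ge0}\big(\E[\chi(X_j)|\cF_0]-\E[\chi(X_j)|\cF_{-1}]\big).
\]
The future volatilities depend on $\epsilon_0$ only through $\epsilon_0^2$. So the part of $D_0$ that is odd in $\epsilon_0$ is $-\frac12\sgn(X_0)\ind_{(|X_0|>q)}$. It is orthogonal to the even part and has variance $(1-p)/2$. This gives the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}

Let $(\xi_k)$ be any stationary, adapted, centred sequence in $L_2$, and put $e_j=\|\E[\xi_j|\cF_0]\|_2$. The maximal inequality of \cite{PUW} bounds the left-hand side below by $C\sqrt n\,(\|\xi_0\|_2+\sum_{k\le n}k^{-3/2}\|\E[\xi_1+\dots+\xi_k|\cF_0]\|_2)$. Hence
\begin{equation}\label{eq:max}
\Big\|\max_{m\le n}\Big|\sum_{k=1}^m\xi_k\Big|\Big\|_2\lesssim\sqrt n\Big(\|\xi_0\|_2+\sum_{j=1}^nj^{-1/2}e_j\Big).
\end{equation}
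For our functional, $\E[\xi_j|\cF_0]=\E[\varphi(V_j)|\cF_0]$ when $j\ge1$. Moreover, for $i\le\ell$,
\begin{equation}\label{eq:Un}
U_{n,i}:=\E[U_0^{(i)}|\cH_n]=\sum_{n<s_1<\dots<s_i}\ \prod_{b=1}^i g_{s_b}z_{-s_b},\qquad\|U_{n,i}\|_2\lesssim\theta_n^i,
\end{equation}
by Lemma~\ref{lem:multi}. So Proposition~\ref{prop:forecast} and \eqref{eq:max} give the bounds in (a) and (c).

For (b), we may lower $\ell$ to the smallest integer with $\ell(1-2d)>1$. Then $\ell(1/2-d)\le1-d<1$, and Proposition~\ref{prop:forecast} gives $e_j\lesssim\theta_j^\ell$. Write $P_k=\E[\cdot|\cF_k]-\E[\cdot|\cF_{k-1}]$. Since $\sum_{j\ge n}\|P_0\xi_j\|_2^2=e_n^2$, the Cauchy--Schwarz inequality on dyadic blocks gives $\sum_{j\ge0}\|P_0\xi_j\|_2<\infty$. This is Hannan's condition \cite{Hannan}. It implies that the covariances are absolutely summable, with sum $\E[D_0^2]$, where $D_k=\sum_{j\ge0}P_k\xi_{k+j}$. It also implies
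\[
\max_{m\le n}\Big|\sum_{k\le m}(\xi_k-D_k)\Big|=o_P(\sqrt n).
\]
Now apply the FCLT for stationary ergodic martingale differences to $(z_k/\tau,D_k)$, with one component $D_k$ for each functional. This proves (b), jointly with the convergence of the two-sided partial sums of $z_k/(\tau\sqrt n)$ to $B$.

It remains to prove that, jointly with these limits and for all $i\le\ell$ with $i(1-2d)<1$,
\begin{equation}\label{eq:herm}
\frac1{n\theta_n^i}\sum_{k=1}^{[nt]}U_k^{(i)}\to H_i(t)\quad\text{in }D[0,1].
\end{equation}
We follow the argument for iid noise in \cite{Surgailis} and \cite[Section~4.8]{GKS}. With $g_j=0$ for $j\le0$, the left-hand side equals
\[
n^{-i/2}\sum_{s_1<\dots<s_i}K_n(s_1,\dots,s_i)\,z_{s_1}\cdots z_{s_i},\qquad K_n(s_1,\dots,s_i)=\frac1n\sum_{k=1}^{[nt]}\prod_{b=1}^in^{1-d}g_{k-s_b}.
\]
The deterministic part of that argument shows that $K_n([nx_1],\dots,[nx_i])$ converges in $L_2(\R^i)$ to $c_g^i\int_0^t\prod_b(u-x_b)_+^{d-1}du$.

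On $\{x_1<\dots<x_i\}$, approximate this limit by linear combinations of indicators of products of disjoint bounded intervals. For such a kernel, the discrete sum is a polynomial in increments of the partial sums of $z_k$. It therefore converges to the corresponding integral with respect to $\tau B$. The second bound in Lemma~\ref{lem:multi} controls the approximation error in $L_2$; it replaces the isometry used for iid noise. This gives joint convergence of the finite-dimensional distributions.

Finally, \eqref{eq:max} and \eqref{eq:Un} give $\E(\sum_{k\le m}U_k^{(i)})^2\lesssim m^{2-i(1-2d)}$. The exponent exceeds $1$, so tightness follows from the usual moment criterion. \qed

\subsection{Proofs of Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:powers}]
Let $\xi_k=|X_k|^\delta-\E|X_0|^\delta$. By Lemma~\ref{lem:mom}(ii) and $(M_\delta)$, condition $(C_1)$ holds, and $c_1=\frac\delta2\E|X_0|^\delta$.

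Replacing $\epsilon_{-j}$ by an independent copy changes $V_0$ by $Z_j(\eta_j'-\eta_j)V_{-j}$. By Lemma~\ref{lem:Z}, the mean value theorem and H\"older's inequality, $\|P_0\xi_j\|_2\lesssim g_j$; here we set $g_0=1$. Put $\pi_j=\|P_0(\xi_j-c_1(V_j-1))\|_2$. Then $\pi_j\lesssim g_j$, and $\sum_{j\ge n}\pi_j^2=o(\theta_n^2)$ by Proposition~\ref{prop:forecast}. The projections are orthogonal, so
\[
\big|\Cov(\xi_0,\xi_n)-c_1^2\Cov(V_0,V_n)\big|\lesssim\sum_{j\ge0}(\pi_jg_{j+n}+g_j\pi_{j+n}).
\]
For fixed $\varepsilon>0$ and large $n$, the terms with $j\le\varepsilon n$ contribute $O(\varepsilon^d\theta_n^2)$. The others contribute $o(\theta_n^2)$, by Cauchy--Schwarz. To conclude, note that
\[
\Cov(V_0,V_n)=\tau^2\sum_{j\ge1}g_jg_{j+n}\sim c_g^2\tau^2n^{2d-1}\int_0^\infty x^{d-1}(1+x)^{d-1}dx .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:procyc}]
By \eqref{eq:S} and \eqref{eq:T}, $\log(q_n/q)=\frac12\overline{U^{(1)}}+o_P(\theta_n)$. By stationarity, the same holds for the second sample. So the limit is
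\[
\tfrac12\big(H_1(2)-2H_1(1),\ r\mu_rH_1(1)\big).
\]
Consecutive unit increments of $H_1$ have correlation $\varrho=2^{2d}-1$. The correlation of the limit is thus $-\sqrt{(1-\varrho)/2}$.
\end{proof}

Corollary~\ref{cor:larch} follows from $\varphi^{(i)}(v)=\E[\epsilon_0^ih^{(i)}(v\epsilon_0)]$, with $J=\R$.

\subsection{Proofs of Auxiliary Results}

For a deterministic sequence $h$ and $0\le s\le n$, put
\[
L_n^sh=h(s)+\sum_{s<j\le n}h(j)Z_{s,j}\eta_j,\qquad L_nh=L_n^0h .
\]
We allow $n=\infty$ when $h$ is bounded. This is a martingale transform of a copy of $(W_j)$. So, if $V_0\in L_\nu$, Burkholder's inequality gives
\begin{equation}\label{eq:Lh}
\|L_n^sh\|_\nu\lesssim\sup_{s\le j\le n}|h(j)| .
\end{equation}
Cutting each chain at its first point beyond $m$, we obtain the identity
\begin{equation}\label{eq:split}
L_nh=L_mh+\sum_{m<s\le n}Z_s^{(m)}\eta_s\,L_n^sh,\qquad m\le n .
\end{equation}
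For $t>n$, let $\rho^t(j)=g_{t-j}/g_t$, and let $\rho^\infty\equiv1$. Then $L_n^s\rho^t=Z_{s,t}^{(n)}/g_t$ for finite $t$. We write
\[
Y_n(t)=L_n\rho^t,\qquad\text{so that}\quad Y_n(t)=Z_t^{(n)}/g_t\quad\text{and}\quad Y_n(\infty)=W_n .
\]

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
By stationarity we may take $s=0$. As $W_1\in L_\nu$, we have $\eta_1\in L_\nu$, so each $Z_t$ is in $L_\nu$. Let $m=[t/2]$. By \eqref{eq:split} with $n=t-1$,
\[
Z_t=Z_t^{(m)}+\sum_{m<s<t}Z_s^{(m)}E_s,\qquad E_s=\eta_sZ_{s,t}.
\]
The $E_s$ are independent of $\cG_m$. Reversing the chains shows that $(E_{t-j})_j$ has the law of the martingale differences $(Z_j\eta_j)_j$. For any set $A$ of indices, Burkholder's inequality, followed by Minkowski's inequality conditionally on $(E_s)$, gives
\[
\Big\|\sum_{s\in A}Z_s^{(m)}E_s\Big\|_\nu\lesssim\max_{s\in A}\|Z_s^{(m)}\|_\nu\ \Big\|\Big(\sum_{s\in A}E_s^2\Big)^{1/2}\Big\|_\nu .
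\]
The square function $(\sum_jZ_j^2\eta_j^2)^{1/2}$ is in $L_\nu$, because $V_0$ is.

For $3t/4\le s\le t$, \eqref{eq:Lh} gives $\|Z_s^{(m)}\|_\nu\lesssim g_t$. For $A=\{m<s<3t/4\}$, we use $\|Z_s^{(m)}\|_\nu\le\|Z_s\|_\nu$. The last factor is then at most $\|(\sum_{j>t/4}Z_j^2\eta_j^2)^{1/2}\|_\nu$, which tends to $0$. Hence
\[
\frac{\|Z_t\|_\nu}{g_t}\le C+o(1)\max_{t/2<s<3t/4}\frac{\|Z_s\|_\nu}{g_s},
\]
and induction on $t$ shows that the left-hand side is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
It suffices to treat finite sums. Split the sum according to the ordering and the ties of $s_1,\dots,s_i$. For a fixed pattern, sum over one group of tied indices at a time, beginning with the largest lag. When a group has the value $s$, the sum $R_s$ over the larger lags is $\cH_s$-measurable.

If the group is a singleton, the variables $\alpha_s^bR_s$ are martingale differences. By Burkholder's inequality, the norm of their sum is at most $C(\sum_s\|\alpha_s^b\|_\nu^2\|R_s\|^2)^{1/2}$. If the group is larger, Minkowski's inequality gives the bound $\sum_s\|R_s\|\prod_b\|\alpha_s^b\|_\nu$, which is at most $\sup_s\|R_s\|\prod_b\|\alpha^b\|$. Here a product of $j$ factors is always measured in $L_{\nu/j}$, and $\nu/j\ge2$.

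Iterating gives the first claim. For the second claim, only singletons occur.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forecast}]
Put $\nu=2\gamma$. By Doob's inequality, $\sup_n|W_n|\in L_\nu$. If $J=(0,\infty)$, then $1/W_n\le\E[1/V_0|\cG_n]$, so $\sup_n1/W_n$ has all moments. Consequently, for $i\le\ell$,
\begin{equation}\label{eq:dom}
\sup\big\{|\varphi^{(i)}(v)|:\ \inf_nW_n\le v\le\sup_nW_n\big\}\in L_{\nu/(\gamma-i)} .
\end{equation}
By H\"older's inequality, the product of this variable with $i$ factors from $L_\nu$ lies in $L_2$. All Taylor remainders below are bounded in this way.

\medskip\noindent{\sf Step 1: Multilinear forms at scale $m$.}
Let $\cY_m$ be the class of variables
\[
Y=c\,Y_m(t)+\sum_{s>m}Y_m(s)\,\alpha_s,
\]
where $c\in\R$, $m<t\le\infty$ and $\alpha$ is admissible. We call $|c|+\|\alpha\|$ the \emph{size} of this representation. By Lemma~\ref{lem:Z} and Burkholder's inequality, $\|Y\|_\nu$ is at most a constant times the size. From \eqref{eq:Lh}, \eqref{eq:split} and Lemma~\ref{lem:Z} we get two families of examples, for $m\le n$:
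\begin{itemize}
\item[(E1)] If $h$ vanishes on $[0,m]$, then $L_nh\in\cY_m$, with $\alpha_s=g_s\eta_sL_n^sh$ and size $\lesssim\theta_m\sup|h|$. In particular, $W_n-W_m$ has size $\lesssim\theta_m$, also for $n=\infty$.
\item[(E2)] For $n<t\le\infty$, we have $Y_n(t)\in\cY_m$ with size $\lesssim1$. Here $c=1$ and $\|\alpha_s\|_\nu\lesssim g_s\rho^t(s)\lesssim g_s+g_{t-s}$, where $g_\infty=0$.
\end{itemize}
For $1\le i\le\ell$ and $t_1,\dots,t_i\in(m,\infty]$, define
\[
a_m(t_1,\dots,t_i)=\E\big[\varphi^{(i)}(W_m)Y_m(t_1)\cdots Y_m(t_i)\big],\qquad A_i(m)=\sup_{t_1,\dots,t_i}|a_m(t_1,\dots,t_i)| .
\]
For $0\le i\le\ell$, let $a_{m,i}=\E[\varphi^{(i)}(W_m)W_m^i]$; this is the value at $t_1=\dots=t_i=\infty$.

The $\alpha_s$ are $\cH_m$-measurable, while $W_m$ and $Y_m(s)$ are independent of $\cH_m$. So Lemma~\ref{lem:multi} gives, for $Y^1,\dots,Y^i\in\cY_m$ of size at most $1$,
\begin{equation}\label{eq:form}
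\big\|\E\big[\varphi^{(i)}(W_m)Y^1\cdots Y^i\,\big|\,\cH_m\big]\big\|_2\lesssim A_i(m).
\end{equation}
In this bound, the supremum defining $A_i(m)$ may be restricted to the indices that occur in $Y^1,\dots,Y^i$.

\medskip\noindent{\sf Step 2: The cancellations hold at every scale.}
We prove by induction on $k\ge0$ that
\begin{equation}\label{eq:ind}
A_i(m)\lesssim\theta_m^{\,k\wedge(\ell-i)}\qquad\text{for all }m\ge0,\ 1\le i\le\ell .
\end{equation}
For $k=0$, and for $i=\ell$, this is H\"older's inequality. Assume \eqref{eq:ind} for some $k$.

Let $m\le n\le\infty$, and let $Y^1,\dots,Y^i\in\cY_m$ have size at most $1$. Expand $\varphi^{(i)}(W_n)$ about $W_m$, with a remainder of order $\ell-i$. By (E1) and \eqref{eq:form},
\begin{equation}\label{eq:diff}
\big|\E\big[(\varphi^{(i)}(W_n)-\varphi^{(i)}(W_m))\,Y^1\cdots Y^i\big]\big|\lesssim\sum_{b=1}^{\ell-i-1}\theta_m^bA_{i+b}(m)+\theta_m^{\ell-i}\lesssim\theta_m^{(k+1)\wedge(\ell-i)}.
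\end{equation}
Together with \eqref{eq:form}, this gives
\begin{equation}\label{eq:full}
\big|\E\big[\varphi^{(i)}(W_n)\,Y^1\cdots Y^i\big]\big|\lesssim\theta_m^{\,k\wedge(\ell-i)}.
\end{equation}
We now treat infinite, distant and arbitrary indices in turn.

\emph{(2a) Infinite indices.} For $1\le i<\ell$ we have $c_i=0$, and therefore
\[
-a_{n,i}=\E\big[(\varphi^{(i)}(V_0)-\varphi^{(i)}(W_n))V_0^i\big]+\E\big[\varphi^{(i)}(W_n)(V_0^i-W_n^i)\big].
\]
At scale $n$, the variable $V_0$ has size $\lesssim1$, so \eqref{eq:diff} bounds the first term. The second term is $O(\theta_nA_i(n))$, by the binomial formula, (E1) and \eqref{eq:form}. Hence
\begin{equation}\label{eq:infty}
|a_{n,i}|\lesssim\theta_n^{(k+1)\wedge(\ell-i)}.
\end{equation}

\emph{(2b) Distant indices.} Fix $\delta>0$ and let $t>(1+\delta)n$. By $(G)$, $|\rho^t(j)-1|\le C_\delta\,j/n$ for $0\le j\le n$. Write
\[
Y_n(t)-W_n=\sum_mL_n\big((\rho^t-1)\ind_{(m,2m+1]}\big),
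\]
where $m$ runs over the integers $0,1,3,7,\dots$ below $n$. By (E1), the term with index $m$ belongs to $\cY_m$ and has size at most $C_\delta\theta_m(m+1)/n$.

Now replace the factors $Y_n(t_b)$ in $a_n(t_1,\dots,t_i)$ by $W_n$, one at a time. By (E2), the other factors belong to every $\cY_m$ with bounded size. So \eqref{eq:full} applies to each term at its own scale $m$. For $t_1,\dots,t_i>(1+\delta)n$ we obtain
\begin{equation}\label{eq:far}
|a_n(t_1,\dots,t_i)-a_{n,i}|\le C_\delta\sum_m\frac{m+1}n\,\theta_m^{1+(k\wedge(\ell-i))}\le C'_\delta\,\theta_n^{1+(k\wedge(\ell-i))}.
\end{equation}
The last inequality holds because the power of $\theta_m$ is at most $\ell$ and $\ell(1/2-d)<1$.

\emph{(2c) Arbitrary indices.} Let $i<\ell$, $n\ge4$, $t_1,\dots,t_i>n$ and $m=[n/4]$. Represent each $Y_n(t_b)$ at scale $m$, as in (E2). By \eqref{eq:diff}, we may replace $\varphi^{(i)}(W_n)$ by $\varphi^{(i)}(W_m)$ in $a_n(t_1,\dots,t_i)$.

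The part of $Y_n(t_b)$ with $m<s\le2m$ has size $\lesssim\theta_m$, since $t_b-s\ge s$ there. By \eqref{eq:form}, removing these parts costs $O(\theta_mA_i(m))$. What remains involves only values of $a_m$ whose indices all exceed $2m$. These are bounded by \eqref{eq:infty} and by \eqref{eq:far} with $\delta=1$. A last application of \eqref{eq:form} gives
\[
|a_n(t_1,\dots,t_i)|\lesssim\theta_n^{(k+1)\wedge(\ell-i)}.
\]
The case $n<4$ is trivial, so \eqref{eq:ind} holds for $k+1$.

From now on we use \eqref{eq:ind} and \eqref{eq:far} with $k=\ell$.

\medskip\noindent{\sf Step 3: The forecast is a polynomial in one variable.}
Put $x_s=g_sz_{-s}$ and $y_n=\sum_{s>n}x_s$. By \eqref{eq:split}, $V_0-W_n=\sum_{s>n}Y_n(s)x_s$. Expand $\varphi(V_0)$ about $W_n$ to order $\ell$. Since $W_n\to V_0$ a.s.\ and $\varphi^{(\ell)}$ is continuous, \eqref{eq:dom} shows that the remainder is $o(\theta_n^\ell)$ in $L_2$. Thus, in $L_2$,
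\[
N_n:=\E[\varphi(V_0)|\cH_n]=a_{n,0}+\sum_{i=1}^\ell\frac1{i!}\sum_{s_1,\dots,s_i>n}a_n(s_1,\dots,s_i)\,x_{s_1}\cdots x_{s_i}+o(\theta_n^\ell).
\]
We replace $a_n(s_1,\dots,s_i)$ by $a_{n,i}$ and bound the error with Lemma~\ref{lem:multi}. The terms in which all indices exceed $(1+\delta)n$ contribute at most $C_\delta\theta_n^{\ell+1}$, by \eqref{eq:far}. For large $n$, the sequence $(x_s)_{n<s\le(1+\delta)n}$ has norm $\lesssim\sqrt\delta\,\theta_n$. So the other terms contribute $O(\sqrt\delta\,\theta_n^\ell)$, by \eqref{eq:ind}. As $\delta$ is arbitrary,
\begin{equation}\label{eq:poly}
N_n=\sum_{i=0}^\ell\frac{a_{n,i}}{i!}\,y_n^i+o(\theta_n^\ell),\qquad a_{n,i}=O(\theta_n^{\ell-i}),\qquad a_{n,\ell}\to c_\ell .
\end{equation}
The bound on $a_{n,0}$ follows by taking expectations, because $\E[N_n]=c_0=0$.

\medskip\noindent{\sf Step 4: Identification of the polynomial.}
By \eqref{eq:Un}, the $U_{n,i}$ are the elementary symmetric functions of $(x_s)_{s>n}$. Let $v_n=\tau^2\sum_{s>n}g_s^2\asymp\theta_n^2$. The mean ergodic theorem and summation by parts give $\sum_{s>n}x_s^2=v_n+o(\theta_n^2)$ in $L_{\nu/2}$. For $3\le b\le\ell$, Minkowski's inequality gives $\sum_{s>n}x_s^b=o(\theta_n^b)$ in $L_{\nu/b}$. Let $\mathrm{He}_i$ be the monic Hermite polynomials. By Newton's identities,
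\begin{equation}\label{eq:newton}
i!\,U_{n,i}=v_n^{i/2}\,\mathrm{He}_i\big(y_n/\sqrt{v_n}\big)+o(\theta_n^i)\quad\text{in }L_2,\qquad i\le\ell .
\end{equation}
Hence \eqref{eq:poly} can be rewritten, with deterministic coefficients, as
\begin{equation}\label{eq:beta}
N_n=\sum_{i=0}^\ell\beta_{n,i}U_{n,i}+o(\theta_n^\ell),\qquad\beta_{n,i}=O(\theta_n^{\ell-i}),\qquad\beta_{n,\ell}\to c_\ell .
\end{equation}
Both $(N_n)$ and $(U_{n,i})$ are reversed martingales. Conditioning \eqref{eq:beta} on $\cH_{2n}$ and comparing with \eqref{eq:beta} at $2n$ therefore gives
\[
\Big\|\sum_{i=0}^\ell(\beta_{n,i}-\beta_{2n,i})\,U_{2n,i}\Big\|_2=o(\theta_n^\ell).
\]
By the martingale CLT, $y_n/\sqrt{v_n}$ is asymptotically standard normal; the Lindeberg condition holds because $\nu>2$. From \eqref{eq:newton}, Fatou's lemma and the orthogonality of the Hermite polynomials, there is $c>0$ such that
\[
\Big\|\sum_{i=0}^\ell w_i\,\theta_n^{-i}U_{n,i}\Big\|_2\ge c\max_i|w_i|
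\]
for all large $n$ and all real $w_0,\dots,w_\ell$. It follows that $\beta_{n,i}-\beta_{2n,i}=o(\theta_n^{\ell-i})$.

For $i<\ell$ we have $\beta_{n,i}\to0$, so summing over $n,2n,4n,\dots$ gives $\beta_{n,i}=o(\theta_n^{\ell-i})$. Thus $N_n=c_\ell U_{n,\ell}+o(\theta_n^\ell)$, as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
(i) If $\nu\ge2$ and $\E[Y|Y']=0$, then $\|Y'+Y\|_\nu^2\le\|Y'\|_\nu^2+(\nu-1)\|Y\|_\nu^2$; see \cite{Rio}. Let $V^{[N]}$ be the sum in \eqref{eq:chain} over $i\le N$. Iterating the inequality gives
\[
\|V_0^{[N+1]}\|_\nu^2\le1+(\nu-1)\|\zeta_0\|_\nu^2\Big(\sum_{j\ge1}g_j^2\Big)\|V_0^{[N]}\|_\nu^2 .
\]
These norms are therefore bounded, and Fatou's lemma applies.

(ii) The function $y\mapsto e^{4y}$ times the density of $\log|\epsilon_0|$ is log-concave and integrable, so it decays exponentially. Hence $\epsilon_0$ has a moment of order above $4$. By $(S)$ and continuity, (i) applies for some $\nu>2$.

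For the negative moments we adapt a concentration argument that goes back to Talagrand and was used for directed polymers in \cite{CH}. Let $\mathcal R$ be an independent renewal set with increment law $(b_j)$, so that $g_j=\PP(j\in\mathcal R)$. Expanding the product shows that
\[
W_n=\E_{\mathcal R}\prod_{j\in\mathcal R\cap[1,n]}\epsilon_{-j}^2 .
\]
So $W_n$ is a polynomial with non-negative coefficients in the $\epsilon_{-j}^2$.

Since $g_j\to0$, the support of $(b_j)$ is infinite. Choose a set $A$ of $N$ points in this support, and put $\tilde W=N^{-1}\sum_{j\in A}X_{-j}^2$. Then $V_0\ge c_A\tilde W$ with $c_A>0$, and $\E[\tilde W]=1$. The covariances of $X_k^2=1+z_k+\sum_{j\ge1}g_jz_{k-j}$ tend to $0$, so $\Var(\tilde W)\to0$ as $N\to\infty$.

For $n\ge\max A$, regard $\tilde W_n=\E[\tilde W|\cG_n]$ as a function of $\omega=(\log\epsilon_{-s}^2)_{s\le n}$. It is a positive combination of exponentials of linear forms, so $\log\tilde W_n$ is convex. Write $\tilde W_n=1+\sum_{s\le n}\tilde Z_s\eta_s$, with $\tilde Z_s$ measurable with respect to $\cG_{s-1}$. Collecting the chains through $s$ gives
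\[
\partial\tilde W_n/\partial\omega_s=\tilde Z_s\,\epsilon_{-s}^2\,L_n^s1 ,
\]
a product of three independent factors. Consequently,
\[
\E|\nabla\tilde W_n|^2\lesssim\sum_{s\le n}\E[\tilde Z_s^2]\lesssim\Var(\tilde W).
\]
Given $\delta>0$, we may thus choose $N$ such that, for all these $n$, the set
\[
\Omega_n=\{\omega:\ \tilde W_n\ge1/2,\ |\nabla\log\tilde W_n|\le\delta\}
\]
has probability at least $1/2$. By convexity, $\log\tilde W_n(\omega)\ge-\log2-\delta\,\mathrm{dist}(\omega,\Omega_n)$.

A log-concave law on $\R$ satisfies a Poincar\'e inequality \cite{Bobkov}. That inequality tensorises and implies exponential concentration \cite{Ledoux}. Hence $\PP(\mathrm{dist}(\omega,\Omega_n)>u)\le Ce^{-cu}$, where $C$ and $c$ depend only on the law of $\epsilon_0$. Taking $\delta<c/K$ gives $\sup_n\E[\tilde W_n^{-K}]<\infty$, and Fatou's lemma completes the proof.
\end{proof}

\end{document}
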